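# Robust Bilevel Facility Location with a Wait-and-See Follower: The Price of Extreme-Point Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust bilevel optimization with a wait-and-see follower, all worst-case scenarios may lie away from the extreme points of the uncertainty set. We quantify this effect for the uncapacitated facility location model of Lefebvre and Thürauf (2026), with binary opening decisions and arbitrary nonnegative leader costs. To do so, we compare the worst-case cost under partial disruptions of total size $\Gamma$ with that under $K$ total failures. For $K\ge\Gamma$, we construct instances with ratio at least $e(1+\Gamma/K)-o(1)$ as $\Gamma\to\infty$. For $K\ge\Gamma+2$, we prove the asymptotically matching upper bound $e(1+\Gamma/(K-2))$. Thus, the best universal constant for $K=\Gamma+2$ is exactly $2e$. For $K=\Gamma$, it lies between $2e$ and $10$. Moreover, no fixed finite set of disruption levels guarantees a factor below $2$ for all $\Gamma$. Finally, exact column-and-constraint generation over the uncertainty polytope can require exponentially many scenarios already for $\Gamma=2$.

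*Key words and phrases.* robust bilevel optimization, facility location, budgeted uncertainty, randomized rounding, column-and-constraint generation.

## 1. Introduction

A robust bilevel problem with a wait-and-see follower has three moves. A leader commits to a decision, an adversary picks a scenario, and a follower responds according to her own objective. If leader and follower share their objective, this is a two-stage robust problem. With linear recourse and right-hand-side uncertainty, the leader's cost is then convex in the scenario. Only the extreme points of the uncertainty polytope matter, and their number bounds the number of scenarios needed by column-and-constraint generation (CCG); see Zeng and Zhao (2013).

Lefebvre and Thürauf (2026) analyze CCG for distinct objectives. Their Example 3 shows that extreme points no longer suffice. They prove finite exact termination for finite uncertainty sets or finitely many leader decisions (Theorems 2 and 6), and finite termination with a positive tolerance for polytopes (Theorem 5). Their facility location experiments allow up to $\Gamma$ facilities to fail completely. These scenarios are precisely the extreme points of a budgeted polytope in the sense of Bertsimas and Sim (2004). The other points of this polytope describe partial disruptions.

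One may therefore hope to obtain an a priori bound on the number of scenarios by replacing the polytope with its extreme points, or with a fine grid, at a small loss in the objective. We study how small this loss can be.

**Literature Review.** A general CCG scheme for robust bilevel problems also appears in Xu (2023). The facility location model extends the two-stage model of Cheng et al. (2021). Hu et al. (2026) treat a capacitated bilevel variant with total failures, and Aksen et al. (2014) give solution methods for partial interdiction in an attacker–defender model. To our knowledge, the ratio between partial and total disruptions under a budget has not been bounded before for a follower with her own objective.

The closest result comes from revenue management. Ma (2023, Section 5.1) proves that, for customers with ranked lists, some assortment earns a $1/e$ fraction of the revenue of any budget-additive mechanism. Such mechanisms allocate by the same formula as our follower, and assortments correspond to total failures without any limit on their number. We take the idea of rounding with exponential probabilities from that setting, and we claim no novelty for the factor $e$ when failures are unlimited. Our subject is the additional loss caused by the budget. We also use a theorem of Darroch (1964) and pipage rounding (Srinivasan 2001; Ageev and Sviridenko 2004).

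**Contributions.** For the uncapacitated model with binary opening decisions and nonnegative leader costs, we show the following.

(i) For large $\Gamma$, extreme points can underestimate the optimal value by a factor arbitrarily close to $2e\approx5.44$. With $K\ge\Gamma$ total failures, the worst-case cost of a given design can still be underestimated by almost $e(1+\Gamma/K)$ (Theorem 1).

(ii) Refining the disruption levels does not remove the loss. Every finite set of levels that is fixed in advance loses a factor arbitrarily close to $2$, or more, on some instance (Theorem 1).

(iii) For $\Gamma=2$, the polytope has quadratically many extreme points. Nevertheless, an exact CCG master problem can require exponentially many scenarios, however they are chosen (Theorem 2).

(iv) The factor $e(1+\Gamma/K)$ is asymptotically sharp for all $K\ge\Gamma+2$ (Theorem 3). For $K=\Gamma$, the loss is less than $10$ (Theorem 4).

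Section 2 introduces the model. Sections 3 and 4 contain the lower and upper bounds, and Section 5 lists what remains open.

## 2. Problem Statement and Basic Properties

Let $V$ be a set of facilities and $J$ a set of customers. The leader chooses a *design* $x\in\{0,1\}^V$. After observing a disruption $u\in[0,1]^V$, the follower solves

$$
\min_{y,z\ge0}\ \sum_{j\in J}d_j\Big(\sum_{i\in V}c_{ij}y_{ij}+p_jz_j\Big)
\quad\text{s.t.}\quad \sum_{i\in V}y_{ij}+z_j=1,\quad y_{ij}\le x_i(1-u_i)\quad\text{for all } i,j.
$$

If $S(x,u)$ is her solution set, the optimistic leader pays

$$
\xi(x,u):=\sum_{i\in V}\bar f_ix_i+\min_{(y,z)\in S(x,u)}\ \sum_{j\in J}d_j\Big(\sum_{i\in V}\bar c_{ij}y_{ij}+\bar p_jz_j\Big).
$$

**Standing Assumption 1.** *The demands $d_j$ are positive, the leader's costs $\bar f,\bar c,\bar p$ are nonnegative, and the budgets $\Gamma$ and $K$ are positive integers.*

We assume no metric structure and no relation between the costs of the two players. For a compact scenario set $U'$, let

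$$
Q(x;U'):=\max_{u\in U'}\xi(x,u),\qquad \operatorname{val}(U'):=\min_{x\in\{0,1\}^V}Q(x;U').
$$

For finite $U'$, the latter is the value of the CCG master problem. For a vector $u$ and a set $P$, we write $u(P):=\sum_{i\in P}u_i$. We call $a_i:=1-u_i$ the *availability* of facility $i$. For $\delta\in(0,1]$, define

$$
U(\Gamma):=\{u\in[0,1]^V:u(V)\le\Gamma\},\qquad
U_\delta(K):=\{u\in U(K):a_i=0\text{ or }a_i\ge\delta\text{ for all }i\}.
$$

The set $U_1(\Gamma)$ consists of the extreme points of $U(\Gamma)$, and $\operatorname{val}(U_1(\Gamma))$ is the value of Problem (12) in Lefebvre and Thürauf (2026). Restricting the $u_i$ to any finite set of levels gives a subset of $U_\delta(K)$ for some $\delta>0$.

Let $\rho_\delta(\Gamma,K)\in[0,\infty]$ be the smallest factor such that

$$
Q(x;U(\Gamma))\le\rho_\delta(\Gamma,K)\,Q(x;U_\delta(K))
$$

holds for all instances and all designs.

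We treat unmet demand as an additional option $0$ with $a_0:=1$. A *pair* $(P,k)$ consists of a set $P\subseteq V$ and an option $k\in(V\cup\{0\})\setminus P$. We set

$$
\psi_{P,k}(u):=\min\{a_k,\,(1-a(P))^+\}
$$

and call any nonnegative linear combination of these functions a *cost function*.

**Lemma 1.** *(i) For every instance and design $x$, the function $\xi(x,\cdot)$ is a cost function.*

*(ii) For every cost function $F$ and all $\bar f\ge0$, there is an instance with $\xi(x,u)=\bar f^\top x+F(\tilde u)$, where $1-\tilde u_i=x_i(1-u_i)$. It has one customer per term of $F$.*

*Proof.* The follower's problem separates by customer. For each customer, sort the open facilities and option $0$ by follower cost, breaking ties by leader cost. This order does not depend on $u$, and filling the options in this order gives an optimistic response. Options after $0$ receive nothing. Any other option $k$ receives $\psi_{P,k}(u)$, where $P$ is the set of its predecessors. The opening cost is a multiple of $\psi_{\emptyset,0}=1$. This proves (i).

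For (ii), represent a term $\omega\,\psi_{P,k}$ by a customer with unit demand. Her follower costs rank $P$ first, then $k$, and then all other options. The leader pays $\omega$ for $k$ and nothing for the other options. □

## 3. Lower Bounds

### 3.1. Extreme Points and Fixed Grids

Our construction has two groups of customers. The first is expensive only if about a $1/N^2$ share of certain facilities survives. Under total failures, the second is expensive only if about a $1/N$ share survives. A partial disruption makes both groups expensive at once.

**Theorem 1.** *For all $\varepsilon>0$ and $\delta\in(0,1]$, there is $\Gamma_0$ such that all $K\ge\Gamma\ge\Gamma_0$ satisfy*

$$
\rho_1(\Gamma,K)\ge e\Big(1+\frac\Gamma K\Big)-\varepsilon
\qquad\text{and}\qquad
\rho_\delta(\Gamma,K)\ge1+\frac\Gamma K-\varepsilon.
$$

*Moreover, for each $\Gamma\ge\Gamma_0$, there is an instance with*

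$$
\frac{\operatorname{val}(U(\Gamma))}{\operatorname{val}(U_1(\Gamma))}\ge2e-\varepsilon
\qquad\text{and}\qquad
\frac{\operatorname{val}(U(\Gamma))}{\operatorname{val}(U_\delta(\Gamma))}\ge2-\varepsilon.
$$

*Proof.* Take integers $N\ge2$, $h\ge N^2$, and $\Gamma>h$. Let $V$ be the disjoint union of $H$ and $L$, with $|H|=h$ and $|L|=N(\Gamma-h)$. Draw $i_1,\dots,i_{N^2}\in H$ and $\ell\in L$ uniformly and independently. Let $\mathcal E$ be the event that the $i_j$ are distinct. We define the cost function $F:=F_1+F_2$ by

$$
F_1:=N^2\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\psi_{\{i_1,\dots,i_{N^2-1}\},\,i_{N^2}}\big],
\qquad
F_2:=\frac{N|L|}{K}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\psi_{\{\ell,i_1,\dots,i_{N-1}\},\,i_N}\big].
$$

We realize $F$ by Lemma 1 with $\bar f=0$ and open all facilities.

*A partial disruption.* Let $u^*_i=1-1/N^2$ on $H$ and $u^*_i=1/N$ on $L$. Then $u^*\in U(\Gamma)$. On $\mathcal E$, both functions $\psi$ above equal $1/N^2$ at $u^*$. Hence,

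$$
F(u^*)=\Pr[\mathcal E]\Big(1+\frac{\Gamma-h}{K}\Big). \tag{1}
$$

*Restricted disruptions.* Fix $u\in U_\delta(K)$, and let $\alpha$ be the fraction of $i\in H$ with $a_i>0$. For $v\in[0,1]$ and $M\in\{N,N^2\}$, put

$$
Y_j(v):=\min\Big\{a_{i_j},\Big(v-\sum_{l<j}a_{i_l}\Big)^+\Big\},\qquad g_M(v):=M\,\mathbb E\,Y_M(v).
$$

Dropping the indicator of $\mathcal E$ gives

$$
F_1(u)\le g_{N^2}(1),\qquad F_2(u)\le\frac1K\sum_{\ell\in L}g_N(u_\ell).
$$

The $Y_j(v)$ sum to at most $v$, and their expectations are nonincreasing in $j$. Thus, $g_M(v)\le v$. If $u$ is binary, only $v\in\{0,1\}$ occurs, and

$$
g_M(v)=vM\alpha(1-\alpha)^{M-1}\le v(1-1/M)^{M-1}\le v(1-1/N)^{N-1}.
$$

Let $\beta_N:=(1-1/N)^{N-1}$ in the binary case and $\beta_N:=1$ otherwise. Since $u(L)\le K$, both $F_1(u)$ and $F_2(u)$ are at most $\beta_N$.

One of the two is negligible. If $\alpha\le N^{-3/2}$, then $g_N(v)\le N\alpha v$ yields $F_2(u)\le N^{-1/2}$. Otherwise, let $Z$ count the indices $j<N^2$ with $a_{i_j}>0$. Since $Y_{N^2}(1)>0$ requires $Z<1/\delta$, Markov's inequality gives

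$$
F_1(u)\le N^22^{1/\delta}\,\mathbb E\,2^{-Z}=N^22^{1/\delta}(1-\alpha/2)^{N^2-1}\le N^22^{1/\delta}e^{-\sqrt N/4}.
$$

In both cases,

$$
F(u)\le\beta_N+\max\big\{N^{-1/2},\,N^22^{1/\delta}e^{-\sqrt N/4}\big\}. \tag{2}
$$

As $N\to\infty$, the right-hand side tends to $1/e$ in the binary case and to $1$ otherwise. Choose $N$ large, then $h$ so that $\Pr[\mathcal E]$ is close to one, and then $\Gamma_0$ so that $h/\Gamma_0$ is small. Comparing (1) and (2) proves the first claim.

*Optimal values.* Let $K=\Gamma$, and note that $|V|\ge\Gamma+1$. Cover $V$ by sets $T$ of size $\Gamma+1$. For each of them, add a term $\omega\,\psi_{T,0}$ with $\omega>\max F$. If all facilities are open, these terms vanish on $U(\Gamma)$ because $a(T)\ge1$. If a facility of $T$ is closed, failing the other $\Gamma$ costs at least $\omega$. Opening all facilities is therefore optimal for each of the three scenario sets, and the second claim follows. □

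For fixed $\varepsilon$ and $\delta$, these instances have $O(\Gamma)$ facilities and customers.

### 3.2. Arbitrary Scenario Sets

CCG avoids the loss in Theorem 1 by adapting its scenarios to the instance. The next result shows that this can be expensive even for a constant budget.

**Theorem 2.** *For every $N\ge3$, there is an instance with $2N+3$ facilities, $3N+2$ customers, and integer data of magnitude $O(N)$ such that every finite $U'\subseteq U(2)$ with $\operatorname{val}(U')=\operatorname{val}(U(2))$ has at least $2^N$ elements.*

*Proof.* The facilities are a hub $\star$, a set $A$ of two backups, and $N$ disjoint sets $T_1,\dots,T_N$ of two spokes each. Opening a spoke costs $4$, and the other facilities are free. Apply Lemma 1 to

$$
F=(N+2)\,\psi_{\{\star\},0}+\sum_{i\text{ spoke}}\psi_{\{i\},\star}+(5N+4)\Big(\psi_{A\cup\{\star\},0}+\sum_{j=1}^N\psi_{A\cup T_j,0}\Big).
$$

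If a design closes the hub, a backup, or both spokes of some $T_j$, then two failures cause a cost of at least $5N+4$. If it opens more than $N$ spokes, failing the hub causes a cost of at least $4(N+1)+N+2=5N+6$.

The remaining $2^N$ designs open the hub, the backups, and a set $T$ containing one spoke from each $T_j$. With $\alpha:=a_\star$, the term of each closed spoke equals $\alpha$. Moreover, the budget implies $u(T)\le1+\alpha$. Hence,

$$
\xi(x,u)=5N+2-2\alpha+\sum_{i\in T}\min\{\alpha,u_i\}\le5N+2-2\alpha+\min\{N\alpha,1+\alpha\}.
$$

The right-hand side has its unique maximum $5N+3-1/(N-1)$ at $\alpha=1/(N-1)$. Attaining it requires $u_i\ge\alpha$ on $T$, which exhausts the budget. Thus, the unique worst case has this value of $\alpha$, has $u_i=\alpha$ on $T$, and leaves all other spokes and the backups intact.

All $2^N$ designs are therefore optimal, and their worst cases are distinct. If $U'$ omits one of these scenarios, the corresponding design shows that $\operatorname{val}(U')<\operatorname{val}(U(2))$. □

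The algorithm of Lefebvre and Thürauf (2026) adds one scenario per iteration. With tolerance zero and initial set $U^0$, it thus needs at least $2^N-|U^0|$ iterations on $U(2)$. On $U_1(2)$, it needs $O(N^2)$ iterations.

## 4. Upper Bounds

### 4.1. Covers and Conditioning

Fix $u\in U(\Gamma)$. A *$K$-cover* assigns weights $\nu(D)\ge0$ to the sets $D\subseteq V$ with $|D|\le K$ such that

$$
\sum_{D:\ P\subseteq D,\ k\notin D}\nu(D)\ \ge\ \psi_{P,k}(u)\quad\text{for all pairs }(P,k). \tag{3}
$$

Its *mass* is $\sum_D\nu(D)$. The left-hand side of (3) equals $\sum_D\nu(D)\psi_{P,k}(\mathbf 1_D)$. By Lemma 1, every instance and design then satisfy $\xi(x,u)\le\sum_D\nu(D)\xi(x,\mathbf 1_D)$. To bound $\rho_1(\Gamma,K)$, it thus suffices to find a cover of small mass for every $u$.

Number the facilities with $u_i>0$ by $[n]=\{1,\dots,n\}$ so that $u_1\ge\dots\ge u_n$. We only need to consider pairs with $w:=\psi_{P,k}(u)>0$, which implies $P\subseteq[n]$. If $P\neq\emptyset$, we write $\ell:=\max P$ and $P':=P\setminus\{\ell\}$. By definition,

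$$
w\le a_k,\qquad w+a(P)\le1,\qquad w+a(P')\le u_\ell. \tag{4}
$$

Our covers are built from the following distributions. Let $W:=V\cup\{0\}$, let $q\in[0,1]^W$ vanish outside $[n]$, and put $s_i:=1-q_i$. Let the random set $D$ contain each $i$ independently with probability $q_i$. Elements outside $D$ *survive*. We denote by $\nu_q$ the law of $D$ conditioned on $|D|\le K$. It is well defined if, for example, $q(W)\le K$. For a given pair, $\pi_q$ is the probability under $\nu_q$ that $P\subseteq D$ and $k\notin D$.

To control the conditioning, we use the theorem of Darroch (1964): a sum of independent Bernoulli variables is unimodal, and every mode differs from the mean by less than one. In particular, its probability mass function $f$ satisfies $f(j-1)\le f(j)$ for all integers $j$ that do not exceed the mean.

**Lemma 2.** *(i) If $q(W)\le K-1$ and $s(P)\le1$, then*

$$
\pi_q\ge\frac{v}{\max\{1,v+s(P)\}}\prod_{i\in P}q_i\qquad\text{for all }v\in[0,s_k].
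$$

*(ii) If $q(W)\le K$, then $\pi_q\ge\min\{s_k,1-s(P)\}\prod_{i\in P}q_i$.*

*Proof.* Let $G$ and $R$ count the survivors in $P\cup\{k\}$ and in the rest of $W$, respectively. Put $r:=|W|-K-1$ and $g_0:=\Pr[G=0]$, and let $f$ be the mass function of $R$. By independence,

$$
\pi_q=s_k\prod_{i\in P}q_i\cdot\frac{\Pr[R\ge r]}{\Pr[R+G\ge r+1]}. \tag{5}
$$

Suppose that $\mathbb ER\ge r-\sigma$ with $\sigma\in[0,1)$. Then $\Pr[R\ge r]>0$, and $f$ is nondecreasing up to $r-1$. Apply Darroch's theorem to the sum of $R$ and an independent binomial variable with mean $\sigma$, and pass to the Poisson limit. This gives

$$
0\le\sum_{j\ge0}\frac{\sigma^j}{j!}\big(f(r-j)-f(r-j-1)\big)\le f(r)-f(r-1)+\sigma f(r-1).
$$

Thus, $f(j)\le f(r)/(1-\sigma)$ for all $j\le r$. Since $\sum_{j\ge1}\Pr[G\ge j+1]=\mathbb EG-1+g_0$, we obtain

$$
\begin{aligned}
\Pr[R+G\ge r+1]&=\Pr[R\ge r]-g_0f(r)+\sum_{j\ge1}\Pr[G\ge j+1]\,f(r-j)\\
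&\le\Pr[R\ge r]\Big(1+\frac{(\mathbb EG-1+\sigma g_0)^+}{1-\sigma}\Big).
\end{aligned} \tag{6}
$$

Note that $\mathbb EG=s_k+s(P)$ and $\mathbb ER=|W|-q(W)-\mathbb EG$.

In (i), we have $\mathbb EG\le2$, and we may take $\sigma=0$. The last factor in (6) is then $\max\{1,\mathbb EG\}$. This proves the claim for $v=s_k$, and the claimed bound is nondecreasing in $v$.

In (ii), we may assume $s(P)<1$ and take $\sigma=(\mathbb EG-1)^+$. If $\sigma=0$, the fraction in (5) is at least one. Otherwise, $0<\sigma<s_k$. Using $g_0\le1-s_k$ and $(2-s_k)(s_k-\sigma)\le1-\sigma$, we bound the last factor in (6) by

$$
1+\frac{\sigma(2-s_k)}{1-\sigma}\le\frac{s_k}{s_k-\sigma}=\frac{s_k}{1-s(P)}.
$$

Inserting this into (5) proves (ii). □

We also need three elementary estimates. To *cut* a set $T\subseteq[n]$ into $m$-blocks means to split it, in increasing order of indices, into consecutive sets $C_1,C_2,\dots$ of size $m$. The last one may be smaller. We write $t_j:=\max_{i\in C_j}u_i$.

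**Lemma 3.** *Let $0<\theta\le1/2$ and $t>0$.*

*(i) If $P=\emptyset$ or $u_\ell>\theta$, then $\prod_{i\in P}u_i\ge\theta(1-\theta)$. If $u_\ell\le\theta$, then $\prod_{i\in P}u_i\ge u_\ell(1-\theta)$.*

*(ii) If $P\neq\emptyset$, then $(1-e^{-w/t})\,e^{-a(P')/t}\ge(w/t)\,e^{-u_\ell/t}$.*

*(iii) If $T\ne\emptyset$ is cut into $m$-blocks, then $\sum_{j\ge2}t_j\le u(T\setminus\{\min T\})/m$.*

*Proof.* For $P\ne\emptyset$, (4) gives $\prod_{i\in P}u_i\ge u_\ell(1-a(P'))\ge u_\ell(1-u_\ell)$. This proves (i) if $u_\ell\le1/2$. If $u_\ell>1/2$, every $i\in P$ has $a_i<1/2$ and hence $u_i\ge4^{-a_i}$. The product is then at least $1/4$.

By (4), the left-hand side of (ii) is at least $e^{-u_\ell/t}(e^{w/t}-1)$, which proves (ii).

For (iii), bound $t_j$ by the average of $u$ over the $m$ consecutive elements of $T$ that end with $\min C_j$. These sets are disjoint and avoid $\min T$. □

### 4.2. The Sharp Bound

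The next inequality will compare the budget that the rounding frees with the budget that the remaining facilities need.

**Lemma 4.** *Let $0<\tau\le0.38$ and $\kappa:=\tau e^{1-\tau}$. For all $a\in[0,1-\tau]$,*

$$
\kappa e^{-a}+(1-\kappa)\,e^{-a/\tau}\,\mathbf 1_{\{a<\tau\}}\le1-a.
$$

*Proof.* For $a\ge\tau$, the claim holds because $(1-a)e^a$ is decreasing and equals $\kappa$ at $a=1-\tau$. On $[0,\tau]$, drop the indicator. Since $\kappa<1$, the left-hand side is then convex, and equality holds at $a=0$. At $a=\tau$, the claim reads

$$
\tau e^{1-2\tau}+\tau(1-e^{-\tau})\le1-1/e.
$$

The two terms are at most $1/2$ and $0.13$, and $1-1/e>0.63$. □

**Theorem 3.** *If $K\ge\Gamma+2$, then $\rho_1(\Gamma,K)\le e\big(1+\Gamma/(K-2)\big)$.*

*Proof.* Put $B:=K-2$, $\gamma:=\Gamma/B\le1$, and $\theta:=0.38$. We construct a $K$-cover of mass at most $e(1+\gamma)$.

*Step 1: Prefixes.* Suppose that $\sum_{i\le j}e^{-a_i}\le B$. Let $q_i=e^{-a_i}$ for $i\in[j]$ and $q_i=0$ otherwise. For $P\subseteq[j]$, apply Lemma 2(i) with $v=1-e^{-w}$. By (4), we have $v\le s_k$ and $v+s(P)\le w+a(P)\le1$. Hence,

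$$
\pi_q\ge(1-e^{-w})e^{-a(P)}\ge(e^w-1)/e\ge w/e.
$$

Thus, $e\,\nu_q$ satisfies (3) for all pairs with $P\subseteq[j]$. If $j=n$ is possible, we are done. Otherwise, let $n_0$ be the smallest index with $\sum_{i\le n_0}e^{-a_i}>B$. We distinguish two cases.

- Case A: $u_{n_0}\le\theta$. Put $\tau:=u_{n_0}$ and $I:=[n_0]$.
- Case B: $u_{n_0}>\theta$. Put $\tau:=\theta$ and $I:=\{i:u_i>\theta\}$.

*Step 2: The budget.* In both cases, define

$$
H:=\{i:a_i<\tau\},\qquad \kappa:=\tau e^{1-\tau},\qquad b:=B-\sum_{i\in H}e^{-a_i/\tau}.
$$

We have $H\subseteq I$ and $\sum_{i\in I}e^{-a_i}>B$, and $a_i\le1-\tau$ holds on $I$. Summing Lemma 4 over $I$ yields $u(I)>\kappa B+(1-\kappa)(B-b)$. Therefore,

$$
0\le u([n]\setminus I)<(1-\kappa)b-(1-\gamma)B.
$$

In particular, $0<b\le B$, so the right-hand side is at most $(\gamma-\kappa)b$. With $m:=\lceil b\rceil$, we obtain

$$
u([n]\setminus I)/m\le\gamma-\kappa. \tag{7}
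$$

*Step 3: Failing a block.* Let $C\subseteq[n]\setminus H$ with $|C|\le m$, and let $0<t\le\tau$. Set $q_i=1$ on $C$, $q_i=e^{-a_i/t}$ on $H$, and $q_i=0$ elsewhere. Then $q(W)\le m+B-b<K-1$. We write $\nu_{C,t}:=\nu_q$.

Consider a pair with $\ell\in C$, $u_\ell\le t$, and $k\notin C$. By (4), the number $\zeta:=a(P')/t$ is at most $1-w/t$. Hence, $P'\subseteq H$ and $s(P)\le\zeta$. Lemma 2(i) with $v=1-e^{-w/t}$ and Lemma 3(ii) give

$$
\pi_q\ge\frac wt\,e^{-u_\ell/t}\ge\frac{w}{et}. \tag{8}
$$

If also $k\notin H$, then $s_k=1$, and we may take $v=1$ instead. This gives

$$
\pi_q\ge\frac{e^{-\zeta}}{1+\zeta}\ge\frac{13}{6e}(1-\zeta)\ge\frac{13}{6}\cdot\frac{w}{et}. \tag{9}
$$

The middle inequality holds because $(1-\zeta^2)e^{\zeta-1}$ attains its maximum on $[0,1]$ at $\zeta=\sqrt2-1$, where it is less than $0.4612<6/13$.

*Step 4: Case A.* By Step 1, a mass of $e$ covers all pairs with $P\subseteq[n_0-1]$. For the other pairs, form a random set $T$ by including each of $n_0,\dots,n$ independently with probability $7/13$. Note that $T\cap H=\emptyset$. Cut $T$ into $m$-blocks and add the weights

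$$
\frac{13e}{7}\ \mathbb E_T\sum_jt_j\,\nu_{C_j,t_j}.
$$

Consider a pair with $\ell\ge n_0$. If $k\in H$, use (8) on the event $\ell\in T$, which has probability $7/13$. If $k\notin H$, use (9) on the event that $\ell\in T$ and $k\notin T$, which has probability at least $(7/13)(6/13)$. In both cases, the pair receives weight at least $w$.

By Lemma 3(iii) and (7), the added mass is at most

$$
\frac{13e}{7}\Big(\tau+\frac7{13}\cdot\frac{u([n]\setminus I)}{m}\Big)\le e\Big(\frac{13}{7}\tau+\gamma-\kappa\Big)\le e\gamma.
$$

The last step uses $\kappa/\tau\ge e^{0.62}>1.858>13/7$.

*Step 5: Case B.* Cut $[n]\setminus I$ into $m$-blocks and use the weights

$$
\frac{\nu_u}{\theta(1-\theta)}+\theta\,\nu_{C_1,\theta}+\sum_{j\ge2}e\,t_j\,\nu_{C_j,t_j}. \tag{10}
$$

Here, $\nu_u$ is $\nu_q$ with $q=u$, and terms for nonexistent blocks are omitted. Lemma 2(i) with $v=w$ gives $\pi_u\ge w\prod_{i\in P}u_i$. We check (3) using Lemma 3(i).

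- If $P=\emptyset$ or $u_\ell>\theta$, the first term contributes at least $w$.
- If $u_\ell\le\theta$ and $k\notin I$, then $a_k\ge1-\theta$. By Lemma 2(i) with $v=1-\theta$, the first term contributes at least $u_\ell\frac{1-\theta}{\theta(2-\theta)}=u_\ell\frac{0.62}{0.6156}\ge w$.
- If $k\in I$ and $\ell\in C_1$, then by (8), the first two terms contribute at least $w(u_\ell/\theta+e^{-u_\ell/\theta})\ge w$.
- If $k\in I$ and $\ell\in C_j$ with $j\ge2$, then by (8), block $j$ contributes at least $w$.

By Lemma 3(iii) and (7), the mass of (10) is at most

$$
\frac1{\theta(1-\theta)}+\theta-e\kappa+e\gamma<4.625-1.92+e\gamma<e+e\gamma.\qquad\square
$$

Combining Theorems 1 and 3 gives our main result.

**Corollary 1.** *As $\Gamma\to\infty$, we have $\rho_1(\Gamma,K)=e(1+\Gamma/K)+o(1)$, uniformly over $K\ge\Gamma+2$. Moreover, $\sup_\Gamma\rho_1(\Gamma,\Gamma+2)=2e$.*

### 4.3. Equal Budgets

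Without the two additional failures, we prove a weaker constant.

**Theorem 4.** *For every $\Gamma$, we have $\rho_1(\Gamma,\Gamma)<10$.*

*Proof.* Let $K=\Gamma$, $\theta:=0.3$, and $H:=\{i:a_i<1/2\}$.

*Pairs with $k\notin H$.* We apply pipage rounding to $a$. While two coordinates are fractional, transfer a random amount with mean zero from one to the other so that at least one becomes integral. Round a last fractional coordinate, if there is one, with the correct mean. The set $D$ of resulting zeros has at most $\lceil u(V)\rceil\le\Gamma$ elements.

The function $a_k(1-a(P))$ is convex along each move. At binary points, it is at most the indicator of the event that $P\subseteq D$ and $k\notin D$. This event therefore has probability at least $a_k(1-a(P))\ge w/2$. A mass of $2$ thus covers all pairs with $k\notin H$.

*Pairs with $k\in H$.* Let $T:=\{i\in[n]:u_i\le\theta\}$. If $T\ne\emptyset$, cut it into $m$-blocks with $m:=\lceil u(T)\rceil$. For a block $C$ and $0<t\le\theta$, set $q_i=1$ on $C$, $q_i=e^{-a_i/t}$ if $a_i<t$, and $q_i=0$ elsewhere. We redefine $\nu_{C,t}:=\nu_q$ and claim that (8) holds whenever $\ell\in C$, $u_\ell\le t$, and $k\in H$.

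The condition $|D|\le\Gamma$ means that at least $r:=|H|+|C|-\Gamma$ elements of $H$ survive. From $|C|<u(T)+1\le\Gamma-u(H)+1$, we get $r<a(H)+1$.

If $r\le1$, the condition has positive probability, because $r=1$ implies $a(H)>0$. It also follows from the survival of $k$. Hence, $\pi_q\ge s_k\prod_{i\in P}q_i$.

If $r\ge2$, note that $s_i\ge2a_i$ on $H$. Indeed, $s_i=1$ if $a_i\ge t$, and $s_i\ge(1-1/e)a_i/t$ otherwise. Thus, $s(H)>2(r-1)\ge r$. This means that $q(W)\le\Gamma$, so Lemma 2(ii) applies.

By (4), all $i\in P'$ have $a_i<t$, and $\min\{s_k,1-s(P)\}\ge1-e^{-w/t}$. In both cases, Lemma 3(ii) now yields (8).

Use the weights (10) with these blocks and with $\theta=0.3$. Lemma 2(ii) gives $\pi_u\ge w\prod_{i\in P}u_i$. The first, third, and fourth checks of Step 5, with $k\in H$ in place of $k\in I$, then show that all pairs with $k\in H$ are covered. By Lemma 3(iii), the total mass is at most $2+1/0.21+0.3+e<9.8$. □

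**Corollary 2.** *If a design $\hat x$ is optimal for the extreme points $U_1(\Gamma)$, then $Q(\hat x;U(\Gamma))\le10\operatorname{val}(U(\Gamma))$.*

*Proof.* Theorem 4 gives $Q(\hat x;U(\Gamma))\le10\operatorname{val}(U_1(\Gamma))$, and $U_1(\Gamma)\subseteq U(\Gamma)$. □

**Remark 1.** The upper bounds rely on binary designs. Take $M$ fully open spokes, a hub $\star$ with $x_\star=1/M$, and one term $\psi_{\{i\},\star}$ per spoke. With $\bar f=0$, the cost is $\sum_i\min\{a_\star/M,u_i\}$. Disrupting every spoke by $1/M$ uses a budget of one and costs $1$, whereas $K$ total failures cost at most $K/M$. Hence, for general linear robust bilevel problems, the ratio has no bound in terms of $\Gamma$ and $K$, even with nonnegative costs.

## 5. Conclusion

In the uncapacitated model with binary designs and nonnegative leader costs, restricting the adversary to extreme points loses only a constant factor. This constant is at least $2e$, and it equals $2e$ once two additional failures are allowed. No fixed grid brings it below $2$, and exact CCG can require exponentially many scenarios for a budget of two.

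We have not determined the best constant for $K\in\{\Gamma,\Gamma+1\}$. It lies between $2e$ and $10$, and we conjecture that it equals $2e$. We also leave open whether the loss of uniform grids tends to exactly $2$ as they are refined. Finally, the instances of Theorem 1 use large budgets and nonmetric costs, so smaller constants may hold for small budgets or under a metric assumption.
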